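# The Price of Poisoning Labeled Data in Transductive Learning: A Square Root for Labels, up to a Fourth Root for Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation can be broken by poisoning a few labeled examples. We ask how much of this damage no defense can avoid. We study transductive binary classification with i.i.d. data on a countable feature space. An attacker who sees all the data alters an $\eta$ fraction of the labeled examples and leaves the unlabeled features intact.

We prove that *every* algorithm has a robust counterpart that uses $1+\alpha$ times as many labels, for any fixed $\alpha>0$, and a constant factor more data overall. Its error exceeds the clean error of the original algorithm by $\tilde O(\eta^{1/2})$ under label flips, and by $\tilde O(\eta^{1/4})$ when features can also be changed. The bounds involve no dimension and no hypothesis class. The defenses are information-theoretic, with no efficiency guarantee.

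Both exponents are optimal when all sample sizes are within constant factors of each other. The lower bounds hold for Gaussian-kernel label propagation itself, on high-dimensional distributions that we construct. Even with unlimited unlabeled data, a defense with a constant factor more labels can be forced to lose $\Omega(\eta^{1/3})$ when both features and labels are attacked.

## 1 Introduction

Graph-based semi-supervised learning (G-SSL) lets a few labels decide the predictions on many unlabeled points. Its standard method is label propagation [2]. Liu, Si, Zhu, Li and Hsieh [1] showed that this leverage also serves an attacker: on a binary MNIST task with 50 labels, two flips brought the method down to chance. They asked how the robustness of such algorithms should be measured, and suggested that saving labels comes at a cost in robustness.

An attack on one algorithm does not show that the damage is unavoidable, because the victim could run something else. But a replacement is useful only if it is accurate wherever the original was, and does not need many more labels. This leads to two questions. Can the clean accuracy of a given semi-supervised algorithm be preserved under poisoning, on every distribution, with about the same number of labels? And are poisoned features more dangerous than poisoned labels?

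We answer both in the threat model of [1], with a budget on the number of altered examples. The *price of poisoning* is the least excess over an algorithm's clean error that a defense can guarantee. Our contributions are the following, for binary labels, i.i.d. data and clean unlabeled features.

- For every algorithm, $1+\alpha$ times as many labels and a constant factor more data give a price of $\tilde O(\eta^{1/2})$ for label flips and $\tilde O(\eta^{1/4})$ for arbitrary replacements (Theorem 1). The price therefore vanishes with $\eta$, uniformly over all algorithms.
- For label propagation, every defense with a constant factor more labels pays $\Omega(\eta^{1/2})$ for label flips in the worst case. When unlabeled data are plentiful, even the logarithmic factor is tight (Theorem 2).
- For label propagation with all sample sizes comparable, an attacker who changes only features forces a price of $\Omega(\eta^{1/4})$. Giving the defense unlimited unlabeled data cannot bring the price of arbitrary replacements below order $\eta^{1/3}$ (Theorem 3).

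As in [1], the party that learns is called the victim. Our results concern statistical cost only.

## 2 Related Work

Poisoning of G-SSL was studied in [1, 3], and Carlini [4] attacked the unlabeled data of deep semi-supervised models. Recent work certifies graph neural networks against poisoning [13]. Koh et al. [14] found experimentally that changing features is stronger than flipping labels against sanitization defenses. Our separation holds against all defenses.

Our attacker is the nasty-noise adversary of Bshouty et al. [9]. Blanc [10] determined its optimal error for VC classes and showed that trusted unlabeled data improve the constant; see also [11]. Chornomaz et al. [12] obtained optimal rates for targeted poisoning. These guarantees are in terms of a hypothesis class and its dimension. We compete with an arbitrary algorithm, which need not come with a class of small dimension.

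The closest results are three general reductions.

1. Partition-and-vote methods [5, 6] need more parts than poisoned examples, so the number of labels is multiplied by the attack budget.
2. Hopkins et al. [7] run an $m$-label algorithm on the labelings of $m$ unlabeled points, and select among up to $2^m$ outputs. With $M$ labels, this gives excess error $O(\eta+\sqrt{m/M})$ in our setting, which does not vanish when $M=O(m)$.
3. Blanc and Valiant [8] convert robustness against oblivious attackers into robustness against adaptive ones. They need an algorithm that is already robust, and polynomially more samples.

We know of no earlier general reduction with vanishing excess error at constant label overhead.

Several of our tools are borrowed. Lemma 1 is a standard PAC-Bayes argument [15]. Lemma 2 combines a Metropolis step [16] with a sequential coupling in the style of Marton [17]. Appendix A.4 uses the sampling idea behind dimension-free Helly theorems [18], and a minimax step as in [10]. Hiding a cancellation of a weak signal in high-dimensional noise is related to lower bounds for robust mean testing [19].

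## 3 The Price of Data Poisoning in SSL

### 3.1 Problem setting

Let $\mathcal X$ be countable and let $P$ be a distribution on $\mathcal X\times\{\pm1\}$. A prediction is a number $\hat y\in[-1,1]$, with loss $(1-y\hat y)/2$. This is the error probability of a random sign with mean $\hat y$, so learners with private randomness are included.

- **Reference algorithm.** $A$ receives $m$ labeled and $n$ unlabeled i.i.d. examples. Its expected average loss on the unlabeled ones is $\mathrm{err}_A(P)$.
- **Defense.** $B$ receives $M$ labeled and $N$ unlabeled i.i.d. examples, after the attack. Its expected average loss on the unlabeled ones is $\mathrm{err}_B(P,\text{attack})$. It knows the attack budget, but not $P$.
- **Attacker.** The attacker knows $B$, $P$ and all the data, including the hidden labels. It alters at most $k$ labeled examples, where $1\le k\le M$. A *label attack* only flips labels. A *general attack* replaces examples arbitrarily.

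Write
$$\eta=k/M,\qquad \kappa=\eta\log(e/\eta).$$
The price of poisoning at error level $\varepsilon$ is
$$\Pi(A,\varepsilon)=\inf_B\ \sup_{P:\ \mathrm{err}_A(P)\le\varepsilon}\ \sup_{\text{attack}}\ \big[\mathrm{err}_B(P,\text{attack})-\mathrm{err}_A(P)\big].$$
We write $\Pi_{\rm lab}$ and $\Pi_{\rm gen}$ for the two kinds of attack.

Label propagation, denoted LP, uses the weights $S_{ij}=\exp(-\gamma\|x_i-x_j\|^2)$ for a fixed $\gamma>0$. With $D$ the degree matrix, it predicts $\operatorname{sign}\big((D_{uu}-S_{uu})^{-1}S_{ul}\,y_l\big)$.

### 3.2 Toy example

The following heuristic explains the fourth root. Suppose that $t$ labeled points each cast a vote at every test point, through their edge weights. Each vote has correlation $s$ with the truth, so the majority has advantage about $s\sqrt t$.

The total of $k$ honest votes fluctuates by $\sqrt k$. By forging the features of $k$ voters, an attacker can turn this fluctuation against the truth at every test point. This cancels the signal $ts$ when $ts\lesssim\sqrt k$.

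The victim cannot check a voter against $M$ labels if $s\lesssim M^{-1/2}$. Taking $s=M^{-1/2}$ and $t=\sqrt{kM}$, the lost advantage is $(k/M)^{1/4}$.

### 3.3 A unified defense

**Theorem 1 (Every algorithm can be defended).** *Let $\alpha>0$, $M\ge(1+\alpha)m$, $N\ge2(M+n)$ and $\lambda\in(0,1]$. For every algorithm $A$ there are defenses $B_{\rm lab}$ and $B_{\rm gen}$ such that, for every $P$,*

*(a) $\mathrm{err}_{B_{\rm lab}}(P,\text{attack})\le(1+\lambda)\,\mathrm{err}_A(P)+C\kappa/\lambda$ for every label attack;*

*(b) $\mathrm{err}_{B_{\rm gen}}(P,\text{attack})\le(1+\lambda)\,\mathrm{err}_A(P)+C\kappa/\lambda^3$ for every general attack.*

*The constant $C$ depends only on $\alpha$. Optimizing $\lambda$ gives, for $\varepsilon\ge\kappa$,*
$$\Pi_{\rm lab}(A,\varepsilon)=O(\sqrt{\varepsilon\kappa}),\qquad \Pi_{\rm gen}(A,\varepsilon)=O(\varepsilon^{3/4}\kappa^{1/4}).$$

Part (a) is the easy one: the victim tries all ways of undoing $k$ flips and validates the results. Part (b) has two obstacles.

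First, the original features are lost. Even if the victim knew which examples to discard, the rest would not be i.i.d., and $A$ may fail completely on them. We show that an *exactly* i.i.d. sample can be assembled from the surviving examples and the unlabeled data, with $O(M\kappa)$ nats of advice. Validation then replaces the advice. Algorithm 1 carries this out when a superset of the poisoned indices is known.

> **Algorithm 1: Repair and select**
>
> **Data:** the poisoned sample, the unlabeled data, and a set $E$ of at most $K$ indices that contains all altered ones.
>
> **Parameters:** $a=(1+\alpha)^{-1/4}$, $L=\lfloor aM\rfloor$, $v=M-L$, $\delta=K/(2M)$, $\lambda\le1/2$.
>
> 1. Split the unlabeled data into halves. To predict on one half, take from the other $L$ spare points $x_1,\dots,x_L$ and a list $W$ of $n-1$ further points.
> 2. For $i\le L$, set $T_i=\bot$ (empty) if $i\in E$. Otherwise, independently, let $T_i$ be the $i$-th labeled example with probability $a$, and $\bot$ with probability $1-a$.
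> 3. At position $i$ there are five actions. *Take* outputs $T_i$ and *skip* outputs $\bot$. Three *spare* actions output $(x_i,+1)$, $(x_i,-1)$ and $\bot$. Let $\pi$ be the product distribution with probabilities $a$ for take, $(1-a)(1-\delta)$ for skip, and $(1-a)\delta/3$ for each spare action.
> 4. For each action sequence $\sigma$, let $h_\sigma$ be the classifier obtained by running $A$ on $W$ and the first $m$ nonempty outputs. Set $h_\sigma=0$ if there are fewer than $m$.
> 5. Average the $h_\sigma$ with weights proportional to $\pi(\sigma)(1-\lambda)^{\mathrm{loss}(\sigma)}$, where $\mathrm{loss}(\sigma)$ is the total loss on the last $v$ labeled examples.

Second, $E$ is unknown, and validation cannot find it. One forged feature vector can encode the whole validation set and cause $A$ to fit it. We instead draw several explanations of the data from a posterior, and discard every example that any of them accuses. With $\ell$ explanations, the extra deletions cost about $\sqrt{\ell\kappa}$ and the sampling costs $1/\sqrt\ell$. The balance is $\kappa^{1/4}$. The proof is in Appendix A.

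### 3.4 Label poisoning

In the next two theorems, $\Lambda\ge1$ is arbitrary and $c,C>0$ depend only on $\Lambda$. Each bound holds on some finite set $\mathcal X$ in a Euclidean space whose dimension depends on the parameters.

**Theorem 2 (Square root for labels).** *Let $m\le M\le\Lambda m$, $k\ge C$ and $C\kappa\le\varepsilon\le1/4$. For all $n$ and $N$,*
$$\Pi_{\rm lab}(\mathrm{LP},\varepsilon)\ge c\sqrt{\varepsilon\eta\,\log\big(2\min\{1/\eta,\,1+n/m\}\big)}.$$

If $n\ge m/\sqrt\eta$, say, this matches Theorem 1 up to a constant. In that range no algorithm is harder to defend than label propagation, up to a constant factor. The proof is in Appendix B.

### 3.5 Feature poisoning

**Theorem 3 (Features cost more).** *Let $m\le M\le\Lambda m$, $n\le\Lambda m$, $k\ge1$ and $C\eta\le\varepsilon\le1/4$.*

*(a) If $N\le\Lambda m$, then $\Pi_{\rm gen}(\mathrm{LP},\varepsilon)\ge c\,\varepsilon^{3/4}\eta^{1/4}$, by an attack that changes no label.*

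*(b) For every $N$, $\Pi_{\rm gen}(\mathrm{LP},\varepsilon)\ge c\,\varepsilon^{2/3}\eta^{1/3}$.*

Part (a) matches Theorem 1 up to a factor $O(\log^{1/4}(e/\eta))$. For example, take $n=m$, $M=2m$, $N=6m$, $\varepsilon=1/4$ and $k=1$. One flipped label then costs $O(\sqrt{\log m/m})$, while one moved point can cost every defense $\Omega(m^{-1/4})$.

In both attacks, averaged over the choice of $P$, the victim's input has exactly the law of unpoisoned data. The proof is in Appendix C.

## 4 Conclusion

When the unlabeled features are clean, every transductive binary classifier has a counterpart that is robust to poisoning and uses slightly more labels. For comparable sample sizes, the worst-case price has exponent $1/2$ for labels and $1/4$ for features, and label propagation attains both.

Three questions remain. With unlimited unlabeled data, we only place the exponent for general attacks between $1/4$ and $1/3$. A logarithmic gap remains in Theorem 3(a). Finally, we do not know whether label propagation has an efficient defense with these guarantees.

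## A Proof of Theorem 1

Constants in this appendix depend only on $\alpha$. For a classifier $h$, let $R(h)$ be its risk under $P$ and $R_V(h)$ its average loss on a sample $V$. Both extend linearly to mixtures.

Given $m$ labeled examples and $n-1$ unlabeled points $W$, the classifier *obtained by running $A$* maps $x$ to the prediction of $A$ at $x$, averaged over the $n$ positions at which $x$ can be inserted into $W$. On i.i.d. inputs its expected risk is $\mathrm{err}_A(P)$.

We treat each half of the unlabeled data separately. Let $V'$ be that half with its hidden labels, and let $V$ be the last $v$ labeled examples before the attack. Then $|V'|\ge v\ge(1-a)M$.

### A.1 Selection

**Lemma 1.** *Let $(h_\sigma)$ be a finite family of classifiers determined by a random variable $\omega$, and let $\pi$ be a fixed distribution on its indices. Suppose that*
$$\mathrm{Law}(\omega,V,V')\le e^H\,\nu\otimes\mathrm{Law}(V,V')$$
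*for some probability measure $\nu$. Let $\hat\rho$ be the weights in step 5 of Algorithm 1. Then for every random distribution $\rho$ on the indices,*
$$\mathbb E R_{V'}(\hat\rho)\le(1+7\lambda)\,\mathbb E R(\rho)+C\,\frac{\mathbb E\,\mathrm{KL}(\rho\|\pi)+H+k}{\lambda v}.$$

*Proof.* Put $\mu_+=\log(1+\lambda)$ and $\mu_-=-\log(1-\lambda)$. For a fixed classifier, convexity of the exponential shows that $\mathbb Ee^{\mu_+vR_V}$ and $\mathbb Ee^{\mu_+vR_{V'}}$ are at most $e^{\lambda vR}$, and that $\mathbb Ee^{-\mu_-vR_V}\le e^{-\lambda vR}$. Hence
$$\Phi_1=v(\mu_+R_{V'}-\mu_-R_V),\qquad \Phi_2=v(\mu_+R_V-\lambda R)$$
satisfy $\mathbb Ee^{\Phi_j}\le1$. By the domination hypothesis, $\mathbb E\sum_\sigma\pi(\sigma)e^{\Phi_j(h_\sigma)}\le e^H$. The variational formula for relative entropy and Jensen's inequality give
$$\mathbb E\Phi_j(\rho')\le\mathbb E\,\mathrm{KL}(\rho'\|\pi)+H$$
for every random distribution $\rho'$.

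The weights $\hat\rho$ minimize $\mu_-\,\mathrm{loss}(\cdot)+\mathrm{KL}(\cdot\|\pi)$, and $|\mathrm{loss}-vR_V|\le k$. Applying the last display to $(\Phi_1,\hat\rho)$ and to $(\Phi_2,\rho)$ yields
$$\mu_+v\,\mathbb ER_{V'}(\hat\rho)\le\mu_-v\,\mathbb ER_V(\rho)+\mathbb E\,\mathrm{KL}(\rho\|\pi)+2\mu_-k+H,$$
$$\mu_+v\,\mathbb ER_V(\rho)\le\lambda v\,\mathbb ER(\rho)+\mathbb E\,\mathrm{KL}(\rho\|\pi)+H.$$
Combine these, using $\mu_+\ge\lambda/(1+\lambda)$, $\mu_-\le\lambda/(1-\lambda)$ and $(1+\lambda)^2/(1-\lambda)\le1+7\lambda$. ∎

### A.2 Label attacks

Let $\pi$ be uniform on the collection $\Sigma$ of subsets of $[m]$ of size at most $k$. Obtain $h_\sigma$ by running $A$ on $W$ and the first $m$ received examples, with the labels in $\sigma$ flipped.

The attacker's flips among these examples form one of $|\Sigma|$ sets. So Lemma 1 applies with $H=\log|\Sigma|\le M\kappa$, where $\nu$ is the law produced by an independent uniform flip set. Let $\rho$ be the point mass at the attacker's set. Then $\mathbb ER(\rho)=\mathrm{err}_A(P)$ and $\mathrm{KL}(\rho\|\pi)=H$. Replacing $\lambda$ by $\lambda/7$ proves part (a). ∎

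### A.3 Exact repair

For $b\in(0,1)$, write $P_b=bP+(1-b)\delta_\bot$. For the analysis, let $Q_i$ be the spare point $x_i$ with its true label with probability $a^2$, and $\bot$ otherwise, using fresh coins. The $Q_i$ are i.i.d. from $P_{a^2}$ and independent of $W$. Exactly one spare action outputs $Q_i$.

**Lemma 2.** *Suppose that $\mathrm{Law}(T\mid Q,W)\le e^HP_a^{\otimes L}$. There is a distribution $\rho$ on action sequences, depending on $(T,Q,W)$, whose output $G=(G_1,\dots,G_L)$ satisfies $(G,W)\overset{d}{=}(Q,W)$, and for which*
$$\mathbb E\,\mathrm{KL}(\rho\|\pi)\le CH\log(3/\delta)+2\delta L.$$

*Proof.* We replace $Q_i$ by $G_i$ for $i=1,\dots,L$, preserving the joint law at each step. At step $i$, condition on $\mathcal H_i=(W,G_{<i},Q_{>i})$. By induction, $Q_i$ has conditional law $P_{a^2}$. On the support of $P_a$, define
$$p_u(t)=\Pr(T_i=t\mid\mathcal H_i,\,Q_i=u)\,/\,P_a(t).$$
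Call $(u,t)$ *blocked* if $p_u(t)<a$ or $p_t(u)<a$. This relation is symmetric. Let $b(u)$ be the $P_{a^2}$-measure of those $t$ for which $(u,t)$ is blocked.

*The rule.* Given $Q_i=u$ and $T_i=t$, choose *take* with probability $r=a/p_u(t)$ if the pair is unblocked, and $r=0$ otherwise. Since $P_{a^2}=aP_a+(1-a)\delta_\bot$, the probability of not taking, given only $u$, is
$$b(u)+(1-a)\mathbf 1[(u,\bot)\text{ is unblocked}].$$
When not taking, choose between the spare action that outputs $u$ and *skip*, in proportion to these two terms.

Given $u$, the output then has the following law: propose $t\sim P_{a^2}$, move to $t$ if $(u,t)$ is unblocked, and otherwise stay at $u$. This kernel is reversible for $P_{a^2}$. Thus $G_i\sim P_{a^2}$ given $\mathcal H_i$, which completes the induction.

*The cost.* Let $\varphi$ be the probability of a spare action given $(u,t)$. The relative entropy of this step with respect to its factor of $\pi$ is at most
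$$\frac{(r-a)^2}{a(1-a)}+\varphi\log\frac3\delta+\log\frac1{1-\delta}.\tag{1}$$
Put
$$D_i=\sum_{u,t}P_{a^2}(u)P_a(t)\big(\sqrt{p_u(t)}-1\big)^2.$$
The pairs with $p_u(t)<a$ have $P_{a^2}\otimes P_a$-measure at most $D_i/(1-\sqrt a)^2$. The measures $P_a$ and $P_{a^2}$ are within constant factors of each other. So the blocked pairs have measure $O(D_i)$ under any product of the two, and $\varphi$ has mean $O(D_i)$.

Write $p=p_u(t)$. On unblocked pairs,
$$p(r-a)^2=a^2(p-1)^2/p\le4(\sqrt p-1)^2.$$
On blocked pairs, $p(r-a)^2\le2+2(\sqrt p-1)^2$. Hence the mean of (1) given $\mathcal H_i$ is at most $CD_i\log(3/\delta)+2\delta$.

Squared Hellinger distance is at most relative entropy. Moreover, $(\mathcal H_i,Q_i)$ is a function of $(T_{<i},Q,W)$ and independent coins. Convexity and the chain rule therefore give
$$\sum_i\mathbb ED_i\le\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(T_i\mid T_{<i},Q,W)\,\|\,P_a\big)\le H.$$
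Summing (1) over $i$ finishes the proof. ∎

**Proposition 1.** *Let $k\le K\le M$. Let $E$ have size at most $K$ and contain all altered indices. It may depend arbitrarily on the data and the hidden labels. Then Algorithm 1 has expected error at most*
$$(1+7\lambda)\,\mathrm{err}_A(P)+\frac{CK\log(eM/K)}{\lambda M}.$$

*Proof.* Condition on everything except the coins in step 2. Then $T$ is distributed as an independent thinning of the first $L$ *clean* examples, conditioned on dropping those in $E$. That event has probability at least $e^{-H}$, where $H=K\log\frac1{1-a}$.

Those clean examples are independent of $V$, of $Q$, and of the unlabeled data with their labels. Averaging over them shows that the law of $T$ given all of the latter is at most $e^HP_a^{\otimes L}$.

So Lemma 2 applies, and so does Lemma 1 with $\omega=(T,x_1,\dots,x_L,W)$. Under the $\rho$ of Lemma 2, the nonempty outputs are i.i.d. from $P$ and independent of $W$. Their number is binomial with mean at least $a^3M-1$, while $m\le a^4M$. By Chebyshev's inequality, $\mathbb ER(\rho)\le\mathrm{err}_A(P)+C/M$. Substitute this and $\delta=K/(2M)$ into Lemma 1. ∎

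### A.4 General attacks

Fix a finitely supported prior on pairs $(P,\text{attack})$, and let $\bar e$ be the prior mean of $\mathrm{err}_A(P)$. Let $O$ be the victim's input. Let $p_i\le1/2$ be the posterior probability, given $O$, of the less likely label of the $i$-th unlabeled point. The Bayes error is $e^*=\mathbb E\frac1N\sum_ip_i$.

An *explanation* consists of $P$, the attack, the clean labeled sample, the hidden labels and the set of altered indices. Draw $\ell$ independent explanations from the posterior given $O$. Run Algorithm 1 with $E$ the union of their altered sets and $K=\min\{\ell k,M\}$.

Each explanation, together with $O$, has the original joint law. For each of them, $E$ is an admissible set in Proposition 1. Hence the expected loss of the output, measured against the hidden labels of any one explanation, is at most
$$(1+7\lambda)\bar e+C\ell\kappa/\lambda.\tag{2}$$

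At point $i$, the loss of any prediction, averaged over the explanations, is at least $\min\{\hat p_i,1-\hat p_i\}$. Here $\ell\hat p_i\sim\mathrm{Bin}(\ell,p_i)$ given $O$. We claim that for $p\le1/2$,
$$\mathbb E\min\{\hat p,1-\hat p\}=p-\mathbb E(2\hat p-1)_+\ge(1-2/\sqrt\ell)\,p.$$
If $p\ge1/4$, then $\mathbb E(2\hat p-1)_+\le\mathbb E|\hat p-p|\le1/(2\sqrt\ell)\le2p/\sqrt\ell$. If $p<1/4$, then $(2\hat p-1)_+\le2(\hat p-p)^2$, which has mean at most $2p/\ell$. This proves the claim.

So $(1-2/\sqrt\ell)\,e^*$ is at most (2). Taking $\ell=\lceil16/\lambda^2\rceil$ gives
$$e^*\le(1+12\lambda)\bar e+C\kappa/\lambda^3.$$

The defenses form a countable product of intervals, which is compact and convex. The payoff $\mathrm{err}_B(P,\text{attack})-(1+12\lambda)\mathrm{err}_A(P)$ is affine and continuous in $B$. By the minimax theorem [20], for every finite set of pairs $(P,\text{attack})$, one defense keeps all their payoffs at most $C\kappa/\lambda^3$. By compactness, one defense does so for all pairs. Replacing $\lambda$ by $\lambda/12$ proves part (b). ∎

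## B Proof of Theorem 2

In Appendices B and C, constants depend only on $\Lambda$.

### B.1 Layered graphs from Gaussian kernels

Let $\mathcal X$ be a finite set of *sites*, divided into layers $0,1,2$. Let $w(x,x')\ge0$ be given whenever $x'$ is in a lower layer than $x$. For a dataset on $\mathcal X$, define the *ideal value* of each node as follows.

- A labeled node has its label as its value.
- An unlabeled node that shares its site with labeled nodes has their mean label.
- Any other node has the $w$-weighted mean of the values of the nodes in lower layers. This is defined if the total weight is positive and all values with positive weight are defined.

**Lemma 3.** *There is a Euclidean embedding of $\mathcal X$ such that, on every dataset with $m$ labeled and $n$ unlabeled nodes, LP predicts the sign of the ideal value wherever that value is defined and nonzero.*

*Proof.* For distinct sites, put $W_{xx'}=W_{x'x}=t^jw(x,x')+t^3$ if $x$ is in layer $j$ and $x'$ is lower. Within a layer, put $W_{xx'}=t^3$.

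For large $R=R(t)\ge0$, the matrix with diagonal entries $R/(2\gamma)$ and off-diagonal entries $(\log W_{xx'})/(2\gamma)$ is positive definite. Take vectors with this Gram matrix. Their kernel is $e^{-R}W_{xx'}$ between distinct sites, and $1$ within a site.

Fix a dataset and let $t\to0$. The LP values lie in $[-1,1]$, so we may consider any subsequential limit. Unlabeled nodes at one site have equal values, so their mutual edges drop out of the harmonic equations.

At a site with labeled nodes, the limiting equation gives their mean label. At any other site in layer $j\ge1$, divide the equation by $e^{-R}t^j$. Only the weights $w$ to lower layers survive. By induction on the layer, every limit agrees with the ideal values where they are defined. There are finitely many datasets, so one small $t$ works for all of them. ∎

In all our constructions, layer 0 consists of two *anchors* $o_\pm$ with labels $\pm1$. They share equally the mass not assigned elsewhere, and each has mass at least $1/4$. Both contain a labeled node except with probability $2(3/4)^m=O(1/m)$.

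A *tagged* site is split into many copies of equal mass and identical weights. We use so many copies that the probability of two nodes sharing one is at most $1/m$.

### B.2 The construction

Put
$$r=\big\lfloor\log_2\big(2\min\{1/\eta,\,1+n/m\}\big)\big\rfloor,\qquad G=\lfloor\eta m/800\rfloor,\qquad \Delta^2=\frac{Gr}{16\varepsilon M}.$$
The hypotheses give $r\ge1$, $G\ge ck$ and $\Delta\le1$. Draw independent uniform secrets $z^g\in\{\pm1\}^r$ for $g\in[G]$.

- Layer 1 has *hubs* $(g,z)$ for $z\in\{\pm1\}^r$, each of mass $100/m$ and with weight 1 to $o_-$. The label is $+1$ exactly when $z=z^g$. Their total mass is at most $1/4$.
- Layer 2 has tagged *leaves* $(g,j)$ for $j\in[r]$, which share mass $\varepsilon/2$ equally. The label has mean $\Delta z^g_j$. The leaf has weight 1 to each hub $(g,z)$ with $z_j=1$. Its weight $\omega\le1$ to $o_+$ is defined by $\omega\cdot\mathrm{mass}(o_+)=(2^{r-1}-1)\,100/m$.

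Unspecified weights are zero. Neither the graph nor the feature distribution depends on the secrets.

*Error of LP.* Consider an unlabeled leaf $(g,j)$. Suppose that it is alone at its site, and that both anchors and the hub $(g,z^g)$ contain labeled nodes. The numerator of its ideal value then equals a sum of $m+n-1$ terms, one for each other node. A term is $\omega$ at $o_+$, the true label at an adjacent hub, and zero elsewhere.

Unconditionally, these terms are i.i.d. with mean $100z_j^g/m$ and second moment at most $100\cdot2^r/m$. By Chebyshev's inequality, their sum fails to have sign $z^g_j$ with probability at most
$$\frac{2^rm}{100(m+n-1)}\le0.04.$$
The hub has no labeled node with probability at most $e^{-100}$. So LP predicts $z^g_j$ with probability at least $0.9$.

The positive hubs have total mass at most $\eta/8$. The other hubs and the anchors are classified correctly when both anchors are labeled. Thus, for all secrets,
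$$\mathrm{err}_{\rm LP}(P)\le\tfrac\varepsilon4(1-0.8\Delta)+O(\eta)\le\varepsilon.$$

*Error of a defense.* The attacker flips all positive hub labels, provided there are at most $k$. Their expected number is at most $k/8$, so this succeeds with probability at least $7/8$.

Suppose first that it always succeeds. Then only the labeled leaves $(g,j)$ carry information about $z_j^g$. Their expected number is $\varepsilon M/(2Gr)$, and each carries at most $\Delta^2$ nats. By Pinsker's inequality, any prediction has correlation at most $\sqrt{\varepsilon M\Delta^2/(Gr)}=1/4$ with $z^g_j$. Failure of the attack adds at most $2\cdot\frac18$ to this correlation.

So every defense has error at least $\frac\varepsilon4(1-0.5\Delta)$ on average over the secrets. The price is therefore at least $0.075\,\varepsilon\Delta-O(\eta)$. Since $\varepsilon\ge C\kappa$, this is at least $c\sqrt{\varepsilon\eta r}$. ∎

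## C Proof of Theorem 3

### C.1 Two models

Let $\delta$ be a small constant, to be fixed at the end. Until then, the constants $c$ and those hidden in $O(\cdot)$ do not depend on $\delta$. Put
$$q=\frac{k}{\beta^2m},\qquad s=\frac{\delta\beta^2}{\sqrt k},\qquad b=\lceil2\Lambda/\beta^2\rceil,$$
where $\beta$ and a dimension $d$ are chosen as follows.

| | $\beta$ | $d$ | resulting $q$ | resulting $\varepsilon M/d$ |
|---|---|---|---|---|
| Model (a) | $(k/(\varepsilon m))^{1/4}$ | $\lceil\varepsilon m/\beta^2\rceil$ | $\varepsilon\beta^2$ | $O(\beta^2)$ |
| Model (b) | $(k/(\sqrt\delta\,\varepsilon m))^{1/3}$ | $\lceil s^{-2}\rceil$ | $\sqrt\delta\,\varepsilon\beta$ | $O(\delta^{3/2}\beta)$ |

Since $\varepsilon\ge C\eta$, we may assume that $\beta\le\delta^2$. Note that
$$s\sqrt{qm}=\delta\beta,\qquad bs\sqrt k=O(\delta),\qquad 1/m\le\varepsilon\beta^3.$$

Draw $\theta\sim\mathcal N(0,I_d)$. Fix a transcendental number $\zeta\in(0,1/(m+n))$. The distribution $P_\theta$ has the two anchors and two further types of points.

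**Probes** form layer 1 and have total mass $q$. A probe has a latent vector $x\in\mathbb R^d$ and a label $y$.

- In model (a), $y$ is a fair sign and $x\sim\mathcal N(ys\theta,I_d)$.
- In model (b), $x\sim\mathcal N(0,I_d)$ and $y=\operatorname{sign}\langle x,\theta\rangle$.

Its site is the tagged vector $\operatorname{sign}x\in\{\pm1\}^d$, with weight $1+\zeta$ to $o_+$ and weight 1 to $o_-$.

**Bulk points** form layer 2 and have total mass $\varepsilon/2$. The site is a tagged uniform index $u\in[d]$, and the label is $\operatorname{sign}\theta_u$. The site has weight $2+\operatorname{sign}x(u)$ to each probe and weight $\zeta$ to $o_+$.

The graph does not depend on $\theta$. We embed it by Lemma 3.

### C.2 Error of label propagation

Except with probability $O(1/m)$, both anchors are labeled and no tagged site repeats. In particular, $\mathrm{err}_{\rm LP}(P_\theta)\le\varepsilon/2+q+O(1/m)\le\varepsilon$ for every $\theta$.

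On this event, let $n_\pm$ count the nodes at the anchors. Every unlabeled probe has ideal value
$$\nu=\frac{(1+\zeta)n_+-n_-}{(1+\zeta)n_++n_-}\ne0.$$
This is independent of the probe's label, so the probe has expected loss $1/2$.

At an unlabeled bulk node $u$, the numerator of the ideal value is $\sum_{i\le t}\xi_i+\Theta$. Here $i$ ranges over the $t$ labeled probes, $\xi_i=y_i\operatorname{sign}x_i(u)$, and
$$\Theta=2\sum_{i\le t}y_i+\nu\sum_{\text{unlabeled probes }j}\big(2+\operatorname{sign}x_j(u)\big)+\zeta n_+.$$
The numerator is nonzero because $\zeta$ is transcendental.

Both models are invariant under $(x,y)\mapsto(-x,-y)$. So, given $\theta$ and the types of the nodes, the $\xi_i$ are i.i.d. and independent of $\Theta$, and the law of $\Theta$ does not depend on $\theta$.

Let $F(z)=\mathbb E\operatorname{sign}(z+\mathcal N(0,1))$. The mean $s_u$ of $\xi_i$ is $F(s\theta_u)$ in model (a), and $\frac2\pi\arcsin(\theta_u/\|\theta\|)$ in model (b). It has the sign of $\theta_u$, and $|s_u|\ge cs$ with probability at least $c$.

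Fix $t$ and $\Theta$. Let $\Psi(r)$ be the probability that $\sum\xi_i+\Theta>0$ when the $\xi_i$ have mean $r$. Averaging over the sign of $\theta_u$, the prediction has correlation $\Psi(|s_u|)-\Psi(-|s_u|)\ge0$ with the label.

By Chebyshev's and Markov's inequalities, the following hold together with probability at least $1/2$:

- $qm/2\le t\le2qm$ and $|\sum y_i|=O(\sqrt{qm})$;
- $|\nu|=O(m^{-1/2})$;
- there are $O(qm)$ unlabeled probes.

Then $|\Theta|=O(\sqrt t)$. For $|r|\le s$, the derivative $\Psi'(r)$ is $t/2$ times a binomial point probability within $O(\sqrt t)$ of the mean. As $t\ge1/(2\beta^2)$ is large, the local limit theorem gives $\Psi'(r)\ge c\sqrt t$. The expected correlation is therefore at least $cs\sqrt{qm}=c\delta\beta$, and
$$\mathbb E_\theta\,\mathrm{err}_{\rm LP}(P_\theta)\le\frac\varepsilon4+\frac q2-c\,\varepsilon\delta\beta+O(\varepsilon\beta^3).\tag{3}$$

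We will show that every defense has average error at least
$$\frac\varepsilon4+\frac q2-O(\varepsilon\delta^{3/2}\beta).\tag{4}$$
For a small fixed $\delta$, (3) and (4) give a price of $\Omega(\varepsilon\beta)$. This proves both parts of the theorem.

### C.3 The attack

Condition on the types of the victim's examples and on the indices of its labeled bulk points. Let $J\subseteq[d]$ be the set of these indices. Now let $t$ count the victim's labeled probes and, in model (a), let $\tau$ count all its probes.

By Chebyshev's inequality, except with probability $O(\beta^2)$,
$$t\le bk,\qquad |J|\le\varepsilon M,\qquad \tau=O(qm)\ \text{ in model (a)}.$$
This remains true given the type of one test point. We assume these bounds; otherwise the attacker does nothing.

Split the labeled probes into $b$ blocks of size at most $k$, some possibly empty. Draw $\theta$ and clean data from $P_\theta$, and call this the *decoy world*. Independently, choose a uniform block $B$.

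We will construct $\theta'$, with $\theta'_J=\theta_J$, such that given $B$, the vector $\theta'$ and the observed data outside $B$ have the law of a standard Gaussian vector and clean data from $P_{\theta'}$. We declare $\theta'$ to be the truth and show the victim the decoy data.

This describes a legal attack on $P_{\theta'}$. The attacker picks $B$, and redraws its at most $k$ examples from their conditional law given $\theta'$ and the other data. The victim's input is independent of $B$.

The next lemma evaluates the average over $B$. Here $\|\cdot\|_{L^j}$ is the $L^j$ norm of a random variable.

**Lemma 4.** *For each block let $g_B=g_B^\circ+g_B^\bullet$, where the $g_B^\circ$ are independent and symmetric given some $\sigma$-field. Put $g=\sum_Bg_B$. Suppose that $\|bg_B^\circ\|_{L^4}=O(\delta)$, $\|bg_B^\bullet\|_{L^2}=O(\delta\beta)$ and $\|g'\|_{L^2}=O(\delta\beta)$. Then*
$$\Big\|\frac1b\sum_BF(g+g'-bg_B)-F'(0)g'\Big\|_{L^1}=O(\delta^2\beta).$$

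*Proof.* The linear part of $F$ averages exactly to $F'(0)g'$. The remainder $F_1(z)=F(z)-F'(0)z$ is odd and satisfies
$$|F_1(z)-F_1(z')|=O\big(|z-z'|(|z|+|z'|)\big).$$
We have $\|g\|_{L^2}=O(\delta\beta)$. By Cauchy–Schwarz, replacing $F_1(g+g'-bg_B)$ by $F_1(-bg_B^\circ)$ costs $O(\delta\beta\cdot\delta)$ in $L^1$. The new terms are orthogonal, each with $L^2$ norm $O(\delta^2)$. Their average has norm $O(\delta^2/\sqrt b)=O(\delta^2\beta)$. ∎

### C.4 Model (a)

Treat each $u\notin J$ independently. For every probe, labeled or not, put $c_i=y_ix_i(u)=s\theta_u+z_i$, where the $z_i$ are independent standard Gaussians. Let $g_B=s\sum_{i\in B}c_i$ and $g=\sum_Bg_B$. Let $g'$ be the corresponding sum over the unlabeled probes. Note that $\tau s^2=O(\delta^2\beta^2)$.

Given $c_{-B}=(c_i)_{i\notin B}$, the variable $\theta_u$ is Gaussian with variance and mean
$$\sigma_B^2=\frac1{1+(\tau-|B|)s^2},\qquad \mu_B=\sigma_B^2\,(g+g'-g_B).$$
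The variable $w_B=b\,(g_B-\mathbb E[g_B\mid c_{-B}])$ is a centered Gaussian, independent of $c_{-B}$, with variance $\omega_B^2=O(\delta^2)$. With a fresh standard Gaussian $z$, put
$$\theta'_u=\mu_B+\sigma_B\,\frac{z-w_B}{\sqrt{1+\omega_B^2}}.$$
Then $(\theta_u',c_{-B})$ has the same law as $(\theta_u,c_{-B})$, as required. The labels of all probes are fair signs independent of $\theta'$ and of all the $c_i$. So the attacker can keep the true labels in $B$.

Given the decoy world and $B$, the true label at $u$ has mean $F\big(\mu_B\sqrt{1+\omega_B^2}/\sigma_B-w_B\big)$. We have
$$\sigma_B\sqrt{1+\omega_B^2}=1+O(\delta^2),\qquad \|g_B\|_{L^2}=O(\delta\beta^2),\qquad bg_B-w_B=b|B|s^2\mu_B.$$
Hence the argument of $F$ differs from $g+g'-bg_B$ by $O(\delta^2\beta)$ in $L^2$. Lemma 4 applies with $g^\circ_B=s\sum_{i\in B}z_i$.

Let $\mathcal V$ consist of the victim's input, $\theta_J$, and all latent probe vectors of the decoy world. Since $B$ is independent of that world,
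$$\mathbb E[\operatorname{sign}\theta'_u\mid\mathcal V]=F'(0)\,s\sum_j\bar y_jx_j(u)+O(\delta^2\beta)\quad\text{in }L^1.\tag{5}$$
Here $j$ ranges over the unlabeled probes, and $\bar y_j=\mathbb E[y_j\mid\mathcal V]$.

It remains to show that the $\bar y_j$ are small. Given all probe labels and $\theta_J$, the $d$ columns of the latent matrix are independent. Compare each with $\mathcal N(0,I_\tau)$. A column in $J$ has expected relative entropy $\tau s^2/2$. Any other column has relative entropy
$$\tfrac12\big(\tau s^2-\log(1+\tau s^2)\big)\le(\tau s^2)^2/4.$$
Since $s^2=\delta^2/(\varepsilon m)$, the mutual information between the hidden probe labels and $\mathcal V$ is at most
$$|J|\tau s^2/2+d(\tau s^2)^2/4=O(\delta^2\tau).$$
These labels are independent, so Pinsker's inequality gives $\mathbb E\|\bar y\|^2=O(\delta^2\tau)$.

Let $X'$ be the matrix of unlabeled latent vectors. It is a standard Gaussian matrix plus $s\,y\theta^\top$, and $\tau=O(d)$. Thus
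$$\mathbb E\|X'\|_{\rm op}^2=O(d+\tau+s^2\tau d)=O(d).$$
Averaged over $u$, the main term of (5) has expected absolute value at most
$$s\,\mathbb E\big[\|X'\|_{\rm op}\|\bar y\|\big]/\sqrt d=O(s\delta\sqrt\tau)=O(\delta^2\beta).$$

The indices of the unlabeled bulk points are uniform and independent of this construction. Each lies in $J$ with probability $O(\beta^2)$. So every prediction at a bulk point has correlation $O(\delta^2\beta)$ with its label. Since $q=\varepsilon\beta^2$, this proves (4) in model (a).

### C.5 Model (b)

Here the unlabeled features are independent of $\theta$, so $N$ plays no role. Work in the $p=d-|J|\ge d/2$ coordinates outside $J$. Let $X\in\mathbb R^{t\times p}$ hold the labeled latent vectors in these coordinates. We have
$$t/p=O(\delta^2\beta^2),\qquad k/p=O(\delta^2\beta^4).$$

Let $\Pi_B$ be the orthogonal projection onto the span of the rows $X_{-B}$ outside $B$. Put
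$$g_B=X_B^\top X_B\theta/p,\qquad g=\sum_Bg_B,\qquad w=b\,(I-\Pi_B)g_B.$$
Draw a standard Gaussian $z$ in $\ker X_{-B}$, and an independent variable $\varrho$ with the law of $\|z\|$. Define
$$\theta'=\Pi_B\theta+\varrho\,\frac{z-w}{\|z-w\|}.$$

*The attack is legal.* Condition on $X_{-B}$ and $\Pi_B\theta$. Apply a rotation of $\ker X_{-B}$ to both $\theta$ and the rows of $X_B$. This preserves their conditional law and rotates $w$. So $z-w$ has a uniform direction in $\ker X_{-B}$, and the last term of $\theta'$ is a standard Gaussian there.

Thus $(\theta',X_{-B})$ has the same law as $(\theta,X_{-B})$. Also $X_{-B}\theta'=X_{-B}\theta$ and $\theta'_J=\theta_J$, so all labels outside $B$ are correct for $\theta'$.

*Bulk points.* A standard Gaussian matrix $Y$ with $j$ rows and $p$ columns satisfies $\mathbb E\|YY^\top/p-I\|_F^2=j(j+1)/p$. Also, $\Pi_B$ is a uniformly random projection independent of $(\theta,g_B)$. Hence
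$$\mathbb E\|g_B\|^2\le3k,\qquad \mathbb E\|\Pi_Bg_B\|^2\le\frac{3kt}p,\qquad \mathbb E\|\Pi_B\theta-(g-g_B)\|^2\le\frac{t(t+1)}p.$$
The coordinates are exchangeable. For each $u\notin J$ it follows that
$$\big\|(\Pi_B\theta-w)_u-(g-bg_B)_u\big\|_{L^2}=O(\delta^2\beta).\tag{6}$$
We also have $\mathbb E\|w\|^2=O(\delta^2p)$ and $\mathbb E(\Pi_B\theta)_u^2=\mathbb E(\Pi_B)_{uu}\le t/p$.

The true label at $u$ is the sign of
$$z_u-w_u+(\Pi_B\theta)_u\,\|z-w\|/\varrho.$$
Condition on the decoy world and $B$. By Chebyshev's inequality for $\|z\|^2$ and $\varrho^2$, the ratio $\|z-w\|/\varrho$ is within $\delta+2\|w\|/\sqrt p$ of 1, except with probability $O(1/(\delta^2p))=O(\beta^4)$.

The variable $z_u$ is Gaussian with variance $1-(\Pi_B)_{uu}$. So the conditional mean of the label differs from $F((\Pi_B\theta-w)_u)$ by
$$O\Big(\big(\delta+\|w\|/\sqrt p\big)\,|(\Pi_B\theta)_u|+(\Pi_B)_{uu}+\beta^4\Big).$$
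Indeed, this is trivial if $(\Pi_B)_{uu}\ge1/2$. Otherwise $z_u$ has bounded density, and its law is within $O((\Pi_B)_{uu})$ of $\mathcal N(0,1)$ in total variation. By Cauchy–Schwarz, the displayed bound has expectation $O(\delta^2\beta)$.

Now split the $u$-th coordinate of $g_B$ into
$$g_B^\circ=\frac1p\sum_{i\in B}X_{iu}\sum_{v\ne u}X_{iv}\theta_v,\qquad g_B^\bullet=\frac{\theta_u}p\sum_{i\in B}X_{iu}^2.$$
Given $\theta$, the $g_B^\circ$ are independent and symmetric. Their $L^4$ norms are $O(\sqrt{k/p})$, and $\|g_B^\bullet\|_{L^2}=O(k/p)$. By (6) and Lemma 4 with $g'=0$, the mean of the label given the decoy world is $O(\delta^2\beta)$ in $L^1$.

A bulk point lies in $J$ with probability $O(\delta^{3/2}\beta)$. So the bulk contributes error at least $\varepsilon/4-O(\varepsilon\delta^{3/2}\beta)$.

*Probes.* Return to $\mathbb R^d$, extending $z$, $w$ and $\Pi_B\theta$ by zero on $J$. An unlabeled probe $x$ has true label $\operatorname{sign}\langle x,\theta'\rangle$. Since $x$ is an independent Gaussian, this differs from $\operatorname{sign}\langle x,z\rangle$ with probability $\mathbb E\angle(\theta',z)/\pi$.

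Apply $\angle(v,v')\le\pi\|v-v'\|/\|v'\|$ twice, passing through the direction $z-w$. The probability is at most
$$\mathbb E\Big[\frac{\|\theta_J\|+\|\Pi_B\theta\|}\varrho+\frac{\|w\|}{\|z\|}\Big]=O(\delta).$$
Given the victim's input, $\operatorname{sign}\langle x,z\rangle$ is a fair sign. So the probes contribute error at least
$$q/2-O(q\delta)=q/2-O(\varepsilon\delta^{3/2}\beta).$$
This proves (4) in model (b), and completes the proof of Theorem 3. ∎
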